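\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\NAM}{\textsc{CMDP-Track}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{The Memory--Sample Trade-off in Reinforcement Learning\\ with Long-Term Average Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a controller for a constrained Markov Decision Process (CMDP) when the controller has $m$ internal memory states. The controller must come within $\eps$ of the optimal long-term average reward and of each of $K$ long-term average cost budgets. For CMDPs with $S$ states, $A$ actions and diameter $D$, we show that the minimax sample complexity is
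\[
\frac{SAD}{\eps^2}+\frac{D}{m\,\eps^3},
\]
up to logarithmic factors and a polynomial in $K$. This holds for all $m$ from $K+3$ up to a constant times $\max\{1/\eps,2^{S/20}\}$. Thus each additional bit of memory halves the number of samples, until the complexity of the unconstrained problem is reached at $m\approx1/(SA\eps)$. The second term is necessary already for ergodic CMDPs with three states, one constraint and constant slack. The upper bound is attained by \NAM, a polynomial-time algorithm that needs no ergodicity, mixing time or Slater condition. We also obtain the corresponding trade-off when the constraints must hold exactly.
\end{abstract}

\section{Introduction}

A battery-powered radio has to deliver as much traffic as it can without exceeding an average power budget. Its control software is prepared from $N$ observed transitions of the channel and the buffer, and is then installed for good. The simplest such software is a table that gives a transmission probability for each state. Any estimation error in the table becomes a permanent error in the power drawn. The designer could instead give the radio a few writable bits, so that it can notice overspending and react. Both more data and more bits should help, and the designer would like to know the rate of exchange between them.

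The question arises in any constrained Markov Decision Process (CMDP) with long-term average criteria. Classical theory gives no reason to use memory. In a known ergodic CMDP, a linear program yields an optimal policy that is stochastic and stationary \citep{altman}. Without constraints, stationary policies are also statistically optimal: $\tilde O(SAD/\eps^2)$ samples yield an $\eps$-optimal one in any MDP with $S$ states, $A$ actions and diameter $D$ \citep{zurek24}.

With constraints, the known guarantees for such policies involve other parameters. \citet{agarwal} play stationary policies obtained from sampled linear programs, and state regret and violation bounds of order $T_MS\sqrt{AT}$. Here $T_M$ is the largest expected hitting time under the \emph{worst} policy, whereas $D$ refers to the best one. They remark that this is weaker than the unconstrained bound, and they attribute the gap to the stochastic policies that constraints require. The recent $\eps^{-2}$ sample complexity bounds of \citet{wei} likewise depend on quantities that are maximized over all policies.

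We show that, for the quality of the learned policy, this gap is a price paid for lack of memory, and we determine the price. A controller with $m$ memory states can be learned to accuracy $\eps$ from
\begin{equation}\label{eq:main}
\tilde\Theta\left(\frac{SAD}{\eps^2}+\frac{D}{m\eps^3}\right)
\end{equation}
samples, for any fixed number of constraints. The second term is the entire cost of the constraints, and it does not depend on $S$ or $A$. No bounded amount of memory restores the rate $\eps^{-2}$. About $\log_2(1/(SA\eps))$ bits are necessary and sufficient to make the constrained problem as cheap as the unconstrained one.

The upper bound rests on one observation. If an average cost is hard to estimate, it is because the running cost fluctuates slowly. A controller can exploit slow fluctuations by choosing when to restart, so the same average is easy to steer. We therefore estimate the stable combinations of reward and costs from data, and let a counter with about $m$ values correct the others after deployment. The lower bound shows that no controller can make substantially better use of its memory.

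\section{Related Work}

For unconstrained average-reward MDPs, \citet{jaksch} bound the regret in terms of the diameter. With a simulator, \citet{zurek24,zurek25} obtain sample complexity $\tilde O(SAH/\eps^2)$, where $H\le D$ is the span of the optimal bias. This matches a lower bound of \citet{wang}. We use their algorithm and the discounted algorithm of \citet{li} as subroutines.

Regret under long-term average constraints has been studied by \citet{singh}, \citet{agarwal}, \citet{chen}, \citet{provodin} and \citet{yu26a}. Most recently, \citet{yu26b} obtain $\tilde O(\sqrt T)$ regret and violation efficiently in weakly communicating CMDPs. They add the accumulated violation to the state, using a variable with order $T^{3/2}$ values. Virtual queues \citep{neely} and dual-variable state augmentation \citep{calvo} are earlier uses of such feedback. These results concern agents that keep adapting, and they do not say how much memory is needed.

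The closest work is that of \citet{wei}, which follows the discounted analysis of \citet{vaswani}. For one constraint, and under a variance condition on all policies, they learn a mixture of stationary policies from $\tilde O(SA(B+H)/\eps^2)$ samples. Their $H$ and $B$ bound the bias spans and transient times of \emph{all} deterministic policies, and can be arbitrarily larger than $D$. Our Theorem~\ref{thm:lower1} shows that their class of outputs admits no $\eps^{-2}$ bound in terms of the diameter. Our Theorem~\ref{thm:upper} obtains one by adding memory.

For a known model, two memory states suffice to achieve any achievable vector of expected long-run averages \citep{brazdil}. \citet{kretinsky} construct finite-memory strategies that learn a near-optimal mean payoff. Statistical inference by finite automata goes back to \citet{hellman}, and our counter is a device of that kind. We take from \citet{leighton} the idea of limiting an automaton through the Markov chain tree theorem; see also \citet{ocinneide}. Reducing constraints to a sequence of scalar rewards is standard \citep{miryoosefi}, as is our use of the ellipsoid method \citep{nemirovski}. Lemma~\ref{lem:response} is in the spirit of the fluctuation--response relations of statistical physics.

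\section{Problem Formulation}

A CMDP consists of a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A$ actions, transition probabilities $P(s'|s,a)$, a reward $r$, and $K\ge1$ costs $c^1,\dots,c^K$ with budgets $C_1,\dots,C_K$. Rewards, costs and budgets lie in $[0,1]$.

\begin{definition}[Diameter]
Let $T^\pi_{s\to s'}$ be the time that policy $\pi$ takes to reach $s'$ from $s$. The diameter of the MDP is $\max_{s\ne s'}\min_\pi\E[T^\pi_{s\to s'}]$.
\end{definition}

\begin{assumption}\label{as:known}
The diameter is at most an integer $D$. The learner knows $D$, $r$, the costs and the budgets, but not $P$.
\end{assumption}

An \emph{occupancy measure} is a probability distribution $d$ on $\mathcal S\times\mathcal A$ such that
\begin{equation}\label{eq:balance}
\sum_a d(s',a)=\sum_{s,a}d(s,a)P(s'|s,a)\qquad\text{for all }s'.
\end{equation}
The limiting state-action frequencies of any policy, with or without memory, form an occupancy measure. Our benchmark is
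\[
\lambda^*=\max\big\{\langle d,r\rangle:\ d\text{ is an occupancy measure and }\langle d,c^k\rangle\le C_k\text{ for all }k\big\}.
\]

\begin{assumption}\label{as:feasible}
This linear program is feasible.
\end{assumption}

\begin{definition}[Controller]
An $m$-state controller consists of an initial memory value $z_1\in[m]$ and a kernel $\Pi$. At time $t$ it draws its action and its next memory value as $(a_t,z_{t+1})\sim\Pi(\cdot,\cdot\,|\,s_t,z_t)$.
\end{definition}

The table $\Pi$ is read-only, so the controller has $\log_2m$ writable bits. Stationary policies are the case $m=1$. The pair $(s_t,z_t)$ is a finite Markov chain. Hence, from each initial state $s$, the expected state-action frequencies converge to an occupancy measure $d^P_{\Pi,s}$. The error of the controller is
\[
\err_P(\Pi)=\max_s\ \max\Big\{\lambda^*-\langle d^P_{\Pi,s},r\rangle,\ \max_k\big(\langle d^P_{\Pi,s},c^k\rangle-C_k\big)\Big\}.
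\]

A learner queries at most $N$ pairs $(s,a)$, chosen adaptively, and receives a fresh draw from $P(\cdot|s,a)$ for each query. It then outputs a controller. The working memory of the learner is not restricted. Corollary~\ref{cor:trajectory} treats learners that only have a single trajectory.

Let $N^*(m,\eps)$ be the least $N$ for which some learner outputs an $m$-state controller of error at most $\eps$, with probability at least $3/4$, on every CMDP that satisfies Assumptions~\ref{as:known} and~\ref{as:feasible} and has at most $S$ states, $A$ actions and $K$ constraints.

\section{The \NAM\ Algorithm}\label{sec:alg}

Put $J=K+1$, and collect the criteria and their targets in the vectors
\[
f=(r,-c^1,\dots,-c^K)/\sqrt J,\qquad \psi(\lambda)=(\lambda,-C_1,\dots,-C_K)/\sqrt J .
\]
For $\lambda\in[0,1]$, both lie in the box $\mathcal B=([0,1]\times[-1,0]^K)/\sqrt J$, which has Euclidean diameter $1$. We want the long-term average of $f$ to nearly dominate $\psi(\lambda^*)$ in every coordinate. Vector norms are Euclidean throughout.

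Let $\delta$ be the failure probability and $\eta$ a working accuracy. Set
\[
\alpha=\eta/D,\qquad L=\lceil c_0\log(JSAD/(\eta\delta))\rceil,
\]
where $c_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le(JL)^cY$ for an absolute constant $c$. We take $\eta$ smaller than $\eps$ by a factor polynomial in $J$ and $\log(SAD/(\eps\delta))$, and in particular $\eta\le1/(16L)$.

In this section we assume $m\ge16J^2L$. A simpler variant for smaller $m$ is given in the proof of Theorem~\ref{thm:upper}. Set
\[
b=\min\big\{\lfloor m/(16J^2)\rfloor,\lfloor1/\eta\rfloor\big\},\qquad n_0=\lceil1/\eta\rceil,\qquad n_1=\lceil1/(b\eta^2)\rceil .
\]

\paragraph{Tours.}
Fix a home state $o$ and a policy that returns to it in expected time $O(D)$. A \emph{plain tour} of a stationary policy $\pi$ starts at $o$ with a work phase, in which it follows $\pi$. After each work step a bell rings with probability $2\alpha$. At each bell, the work phase continues with probability $1/2$. When the work phase ends, the tour returns home. The number $\tau$ of work steps is geometric with mean $1/\alpha$.

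For a target $u\in\mathcal B$, define along the work phase
\begin{equation}\label{eq:stats}
F_t=f(s_t,a_t)-u,\qquad Z_t=\alpha\sum_{t'\le t}F_{t'},\qquad \Gamma=\frac{\alpha}{L(1-\alpha)}\sum_{t\le\tau}F_tZ_{t-1}^\top .
\end{equation}
A \emph{tour with tilt} $v$, where $\|v\|\le1$, differs from a plain tour in one coin. It draws $k$ uniformly from $[L]$. If the $k$-th bell rings after step $t$, the work phase continues with probability $(1+v^\top F_t)/2$. We write $\tau_v$ for the number of its work steps.

\begin{algorithm}[t]
\caption{\NAM}\label{alg:main}
\begin{algorithmic}[1]
\State Learn a policy that returns to $o$ (Lemma~\ref{lem:subroutines}).
\For{$i=1,\dots,I=O(J^2L)$}
\State Get a point $w_i$ of the simplex in $\mathbb R^J$ from the ellipsoid method.
\State Learn a policy $\pi_i$ for the scalar reward $w_i^\top f$ (Lemma~\ref{lem:subroutines}).
\State Let $u_i$ be the average of $f$ over all work steps of $n_0$ plain tours of $\pi_i$.
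\State Let $\lambda_i$ be the largest $\lambda\in[0,1]$ with $w_k^\top u_k\ge w_k^\top\psi(\lambda)-\eta'$ for all $k\le i$.
\State Give the ellipsoid method the cut $(w-w_i)^\top(u_i-\psi(\lambda_i))\le0$.
\EndFor
\State Find a distribution $p$ on at most $J+1$ indices that maximizes the smallest coordinate of $\sum_ip_iu_i-\psi(\lambda_I)$.
\For{each $i$ with $p_i>0$}
\State Run $n_1$ new plain tours of $\pi_i$ with target $u_i$. Let $\hat\xi$ and $\hat M$ be the averages of $Z_\tau$ and $\Gamma$.
\State Compute a singular value decomposition $\hat M=\sum_{j=1}^J\sigma_jU_jV_j^\top$.
\EndFor
\State Output the controller described in Section~\ref{sec:alg}.
\end{algorithmic}
\end{algorithm}

\paragraph{Learning.}
Algorithm~\ref{alg:main} first finds a few policies whose \emph{empirical} averages $u_i$ can be mixed into a good solution (Lines 2--9). The tolerance $\eta'\lesssim\eta$ in Line 6 is the one given by Lemma~\ref{lem:target}. The algorithm then measures how each policy responds to tilts (Lines 10--13). It aborts if Line 6 has no solution or if a work phase lasts more than $L/\alpha$ steps.

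\paragraph{The controller.}
The controller first goes home, and then repeats the following \emph{round} forever.
\begin{enumerate}
\item Draw $i\sim p$ and draw $j$ uniformly from $[J]$. All quantities below refer to $\pi_i$ and $u_i$.
\item Produce a random sign $\varsigma\in\{-1,1\}$, as follows.
\begin{itemize}
\item If $\sigma_j<J/b$, we call $j$ \emph{weak}. Draw $\varsigma$ with mean $\beta_j$, where $\beta_j$ minimizes $|U_j^\top\hat\xi+\sigma_j\beta/J|$ over $\beta\in[-1,1]$.
\item Otherwise we call $j$ \emph{strong}. Set a counter to $0$ and run plain tours. After each one, add $1$ to the counter with probability
\[
\frac12\Big(1-\frac{J}{b\sigma_j}U_j^\top F_\tau\Big),
\]
and subtract $1$ otherwise. Stop when the counter reaches $\pm b$, and let $\varsigma$ be its sign.
\end{itemize}
\item Run a geometric number of tours, with mean $b^2/\eta$, each with tilt $\varsigma V_j$.
\end{enumerate}

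\section{Analysis}

The target $u_i$ is computed from only about $1/\eta$ tours, so it can be as far as $\sqrt\eta$ from the true mean of a tour. We first show that the controller nevertheless reproduces it to accuracy $\eta$. This holds for every policy, and its cost does not depend on $S$ or $A$.

\begin{lemma}[Tracking]\label{lem:track}
Fix a stationary policy $\pi$. Compute $u$, $\hat\xi$ and $\hat M$ as in Algorithm~\ref{alg:main}, draw $j$ and $\varsigma$ as in a round, and put $v=\varsigma V_j$. With probability at least $1-3e^{-L/2}$ over the data,
\[
\Big\|\alpha\,\E\sum_{t\le\tau_v}f(s_t,a_t)-u\Big\|+\big|\alpha\,\E\tau_v-1\big|\lesssim\eta ,
\]
where the expectations are over $j$, $\varsigma$ and the tilted tour.
\end{lemma}

\begin{proof}[Proof Outline]
A tilt $v$ moves the mean of $Z$ by about $Mv$, where $M=\E\Gamma$. Expanding $(v^\top Z_\tau)^2$ shows that the same matrix bounds the variance of a tour. So in direction $U_j$ the variance is of order at most $\sigma_j$, and the offset to be removed is of order at most $\sqrt{\eta\sigma_j}$. Up to an error $\eta$, this offset is within the range $\sigma_j/J$ of the tilt.

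In a weak direction, $n_1$ tours estimate the offset to accuracy $\sqrt{\sigma_j/n_1}\lesssim\eta$. In a strong direction, the sign must have a mean equal to $-J/\sigma_j$ times the unknown offset. A counter of length $b$ amplifies a small bias by the factor $b\ge J/\sigma_j$, which is enough. The full proof is in Appendix~\ref{app:main}.
\end{proof}

The error of the controller has three sources. \textbf{(E.1)} The mixture $\sum_ip_iu_i$ may fall short of $\psi(\lambda^*)$. \textbf{(E.2)} The tilted tours may miss their targets. \textbf{(E.3)} Some time is spent returning home and running the counter. Bounding each by $\eta$ gives our main result.

\begin{theorem}\label{thm:upper}
Let $m\ge K+3$ and $\eps,\delta\in(0,1/2)$. Under Assumptions~\ref{as:known} and~\ref{as:feasible}, \NAM\ uses at most
\[
\Big(J\log\frac{SAD}{\eps\delta}\Big)^{O(1)}\left(\frac{SAD}{\eps^2}+\frac{D}{m\eps^3}\right)
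\]
samples, and runs in time polynomial in $S,A,K,D,1/\eps$ and $\log(1/\delta)$. With probability at least $1-\delta$, it outputs a controller with at most $m$ states and error at most $\eps$. The time averages of the reward and the costs under this controller converge almost surely, to limits that do not depend on the initial state.
\end{theorem}

\begin{proof}[Proof Outline]
For (E.1), the policy $\pi_i$ is nearly optimal for $w_i^\top f$, so no tilt can improve it much in that direction. Its variance in direction $w_i$ is then $\lesssim\eta$. Hence $w_i^\top u_i$ is accurate to order $\eta$, even though $u_i$ is not, and this is all that the ellipsoid method needs. Lemma~\ref{lem:track} bounds (E.2). For (E.3), a return takes time $O(D)$ against $D/\eta$ for a work phase, and the counter uses at most $b^2$ tours on average against $b^2/\eta$ tilted tours. The full proof is in Appendix~\ref{app:main}.
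\end{proof}

The simulator is needed only by the unconstrained subroutines. The second term is therefore unchanged when the data come from a single run of the system.

\begin{corollary}\label{cor:trajectory}
For fixed $K$, a controller as in Theorem~\ref{thm:upper} can be learned from one trajectory without resets, of length $\tilde O\big(SAD^2/\eps^2+D/(m\eps^3)+D^4S^3A^2\big)$.
\end{corollary}

\section{Evaluation of the Proposed Algorithm}\label{sec:lower}

We evaluate \NAM\ by comparing it with lower bounds that hold for all learners.

The first bound uses a line of three states $0,1,2$ and the actions $\leftarrow,\rightarrow$. The rewards of the states are $1/2,0,1$, their costs are $0,0,1$, and the budget is $1/2$. Put
\[
\theta=250\eps,\qquad\gamma=4/D,\qquad\ell=m\theta\gamma .
\]
In each step, with probability $\gamma$ the state moves one place in the chosen direction, if that is possible. With probability $\ell$ it is redrawn from the distribution $\nu_\pm$ of Table~\ref{tab:nu}. Otherwise it does not change.

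\begin{table}[h]
\centering
\caption{Redraw distributions of the two models}\label{tab:nu}
\begin{tabular}{|c|c|c|c|}
\hline
Model & $\nu(0)$ & $\nu(1)$ & $\nu(2)$\\\hline
$P_+$ & $1/2-\theta$ & $\theta$ & $1/2$\\\hline
$P_-$ & $1/2$ & $\theta$ & $1/2-\theta$\\\hline
\end{tabular}
\end{table}

A good controller must spend half of its time at each end in both models. Its net flow through the middle state must therefore differ by about $\ell\theta$ between them. The middle state earns nothing, so the flow itself is only $O(\gamma\eps)$. We show that $m$ memory states can change a flow only by a fraction $O(m\theta)$, which is too little. So the learner has to tell the models apart, and only the rare redraws carry information.

\begin{theorem}\label{thm:lower1}
Let $D\ge8$ and $m\eps\le1/50000$. Both models are ergodic, have diameter at most $D$, and have a policy that meets the budget with slack $0.49$. A learner that outputs an $m$-state controller of error at most $\eps$, with probability at least $3/4$ in each model, needs $\Omega(D/(m\eps^3))$ samples. The same holds if it may output a distribution over $m$-state controllers, judged by the averaged occupancy measure.
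\end{theorem}

The first term of \eqref{eq:main} does not follow from the known lower bounds for stationary policies, because a controller with memory can go on learning after deployment. The next result shows that this does not help until the memory is very large.

\begin{theorem}\label{thm:lower2}
Let $S\ge3$, $A\ge4$, $D\ge16\log_2S$, $\eps\le10^{-3}$ and $m\le\max\{1/\eps,2^{S/20}\}/50000$. Then $N^*(m,\eps)=\Omega(SAD/\eps^2)$, even when all costs are zero.
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $K$. Under the conditions of Theorem~\ref{thm:lower2}, and for $m\ge K+3$,
\[
N^*(m,\eps)=\tilde\Theta\left(\frac{SAD}{\eps^2}+\frac{D}{m\eps^3}\right).
\]
\end{corollary}

Under a slackness condition like that of \citet{agarwal}, the budgets can be met exactly.

\begin{corollary}\label{cor:exact}
Fix $K$ and let $m\ge K+3$. Suppose that some occupancy measure meets every budget with a known slack $\kappa\in(0,1/2]$. Then an $m$-state controller that meets every budget exactly and has reward at least $\lambda^*-\eps$ can be learned from
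\[
\tilde O\left(\frac{SAD}{\kappa^2\eps^2}+\frac{D}{m\kappa^3\eps^3}\right)
\]
samples. This is optimal up to logarithmic factors if $K\ge2$, $A\ge8$, and the conditions of Theorem~\ref{thm:lower2} hold with $2\kappa\eps$ in place of $\eps$.
\end{corollary}

\section{Conclusion}

Long-term average constraints add $D/(m\eps^3)$ to the sample complexity of reinforcement learning, where $m$ is the number of memory states of the learned controller. \NAM\ attains this bound by combining an unconstrained learner with a controller that tracks empirical averages, and our lower bounds show that neither term of its complexity can be improved.

The results have some limits. The upper bound needs $m\ge K+3$ and a known bound on the diameter, and we have not optimized its dependence on $K$. The guarantee concerns long-term averages, and a round of our controller lasts $O(b^2D/\eta^2)$ steps in expectation. We leave open how quickly a controller on the optimal trade-off can approach its averages.

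\appendix
\section{Proofs for the Sample Complexity Bounds}

\subsection{Variable Definitions}

Fix a stationary policy $\pi$. Let $(s_t,a_t)_{t\ge1}$ be its infinite trajectory from $o$, which is independent of the bells. A work phase is an initial segment of this trajectory. Since $\bbP(\tau=t)=\alpha\,\bbP(\tau\ge t)$, the mean of a plain tour can be written in two ways:
\[
y=\alpha\,\E\sum_{t\le\tau}f(s_t,a_t)=\E f(s_\tau,a_\tau).
\]
For a target $u\in\mathcal B$ and the variables in \eqref{eq:stats}, we have $\|F_t\|\le1$ and $Z_0=0$. Define
\[
\xi=y-u=\E Z_\tau=\E F_\tau,\qquad \Sigma_u=\E[Z_\tau Z_\tau^\top],\qquad M_u=\E\Gamma .
\]
We drop the subscript $u$ when the target is clear. Note that $\E[\alpha\tau]=1$ and $\E[(\alpha\tau)^2]\le2$. Finally, $\rho(w)$ is the optimal unconstrained gain for the reward $w^\top f$.

\subsection{Auxiliary Lemmas}

We use four published results. Rewards lie in $[0,1]$ in the first three. The first two algorithms run in polynomial time and succeed with probability at least $1-\delta$.

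\begin{fact}[\citealp{zurek24,zurek25}]\label{fact:avg}
Consider a weakly communicating MDP whose optimal bias has span at most $H$, where $H\ge1$, and let $\eta\in(0,1)$. From $(H/\eta^2)\,\mathrm{polylog}(SAH/(\eta\delta))$ samples per state-action pair, one can compute a stationary policy whose gain from every state is within $\eta$ of optimal.
\end{fact}

\begin{fact}[\citealp{li}]\label{fact:disc}
Let $\gamma$ be a discount factor and $0<\Delta\le1/(1-\gamma)$. From $O\big((1-\gamma)^{-3}\Delta^{-2}\log\frac{SA}{(1-\gamma)\Delta\delta}\big)$ samples per pair, one can compute a stationary policy whose discounted value at every state is within $\Delta$ of optimal.
\end{fact}

\begin{fact}[\citealp{bartlett,jaksch}]\label{fact:diam}
If the diameter is at most $D$, the average-reward optimality equation has a solution whose bias has span at most $D$. Moreover, with probability at least $1-\delta$, the regret of UCRL2 after $T>1$ steps is at most $34DS\sqrt{AT\log(T/\delta)}$.
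\end{fact}

\begin{fact}[Markov chain tree theorem; \citealp{leighton,anantharam}]\label{fact:tree}
Let $W$ be a finite stochastic matrix. A forest is an acyclic set of positive-probability edges with at most one edge leaving each vertex. Its weight is the product of its transition probabilities. Let $\mathcal F$ be the set of forests with the largest number of edges, and let $\mathcal F_{xx'}$ consist of those in which $x$ lies in the tree rooted at $x'$. Then the $(x,x')$ entry of $\lim_n\frac1n\sum_{t<n}W^t$ is the total weight of $\mathcal F_{xx'}$ divided by the total weight of $\mathcal F$.
\end{fact}

The first lemma provides the two unconstrained subroutines.

\begin{lemma}\label{lem:subroutines}
Each of the following can be computed from $\lesssim D/\eta^2$ samples per pair, with probability at least $1-e^{-L}$.
\begin{enumerate}
\item[(i)] A stationary policy whose time $T$ to reach $o$, from any state, satisfies $\bbP(T>8Dk)\le2^{-k}$ for all integers $k\ge0$. In particular $\E T\le16D$.
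\item[(ii)] For a given $w$ in the simplex, a stationary policy whose tours satisfy $w^\top y\ge\rho(w)-2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Make $o$ absorbing, give reward $1$ only at $o$, and let $\gamma=1-1/(8D)$. The value of a policy is $8D\,\E\gamma^T$, and the optimal value is at least $8D(1-1/8)$. Fact~\ref{fact:disc} with $\Delta=D$ gives a policy with $\E\gamma^T\ge3/4$ from every state. Since $\gamma^{8D}\le1/e$, we get $\bbP(T>8D)\le\frac{1/4}{1-1/e}<\frac12$. The Markov property gives the claim.

(ii) The reward $w^\top f$ ranges over an interval of length at most $1$, so we may shift it into $[0,1]$. Let $V^\pi$ and $V^*$ be the values for discount factor $1-\alpha$. Then $w^\top y=\alpha V^\pi(o)$. Travelling from $s$ to $s'$ shows that $V^*(s)\ge(1-\alpha D)V^*(s')\ge V^*(s')-D$. Starting from an optimal occupancy measure shows that $\alpha\max_sV^*(s)\ge\rho(w)$. Hence $\alpha V^*(o)\ge\rho(w)-\eta$.

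Now let $P'$ jump to $o$ with probability $\alpha$ and follow $P$ otherwise. Samples from $P$ give samples from $P'$. The MDP $P'$ is communicating and unichain, and the gain of $\pi$ in it is $\alpha V^\pi(o)$. The function $V^*$ solves its optimality equation, so its optimal bias has span at most $D$. Apply Fact~\ref{fact:avg} to $P'$.
\end{proof}

The next lemma computes the effect of a tilt, and shows that the same matrix controls the variance of a tour.

\begin{lemma}[Response and variance]\label{lem:response}
For every policy, every target and every $v$ with $\|v\|\le1$,
\begin{align}
\|\E Z_{\tau_v}-\xi-Mv\|&\le\eta,\label{eq:resp}\\
|\alpha\,\E\tau_v-1-v^\top\xi/L|&\le\eta,\label{eq:length}\\
v^\top\Sigma v&\le2L\,(v^\top Mv)_++\eta .\label{eq:var}
\end{align}
\end{lemma}

\begin{proof}
Let $B_k$ be the step after which the $k$-th bell rings, and let $N_t$ be the number of $k$ with $B_k<t$. Given the trajectory and the bells, the probability that $\tau_v\ge t$ is
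\begin{equation}\label{eq:survive}
2^{-N_t}\Big(1+\frac1L\sum_{k\le\min(L,N_t)}v^\top F_{B_k}\Big).
\end{equation}
Both $\E Z_{\tau_v}$ and $\alpha\E\tau_v$ are obtained by multiplying \eqref{eq:survive} by $\alpha F_t$ or by $\alpha$, summing over $t$, and taking expectations.

For each $n$, the expected number of times $t$ with $N_t=n$ is $1/(2\alpha)$. So replacing $\min(L,N_t)$ by $N_t$ changes either quantity by at most
\[
\frac1{2L}\sum_n2^{-n}(n-L)_+\le2^{-L}\le\eta .
\]
After this replacement, average over the bells. Each step contributes a factor $1-\alpha$ to $\E2^{-N_t}$, and a step at which a bell is required contributes $\alpha$. So the average of \eqref{eq:survive} is
\[
(1-\alpha)^{t-1}+\frac1L\sum_{t'<t}\alpha(1-\alpha)^{t-2}v^\top F_{t'}=\bbP(\tau\ge t)\Big(1+\frac{v^\top Z_{t-1}}{L(1-\alpha)}\Big).
\]
Multiplying by $\alpha F_t$, summing and taking expectations gives $\xi+Mv$, which proves \eqref{eq:resp}. Multiplying by $\alpha$ instead gives $1+v^\top\xi/L$, because $\sum_{t\ge2}\alpha(1-\alpha)^{t-2}\E Z_{t-1}=\E Z_\tau=\xi$. This proves \eqref{eq:length}.

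Finally, on every path,
\[
(v^\top Z_\tau)^2=2L(1-\alpha)\,v^\top\Gamma v+\alpha^2\sum_{t\le\tau}(v^\top F_t)^2 .
\]
The last term has mean at most $\alpha\le\eta$, which proves \eqref{eq:var}.
\end{proof}

The estimation errors are also governed by $\Sigma$.

\begin{lemma}[Concentration]\label{lem:conc}
Fix a policy and a target. Let $\hat\xi$ and $\hat M$ be the averages of $Z_\tau$ and $\Gamma$ over $n\le2/\eta^2$ independent plain tours. With probability at least $1-e^{-L/2}$, every work phase has at most $L/\alpha$ steps, and for all $v$ with $\|v\|\le1$,
\[
|v^\top(\hat\xi-\xi)|+\|(\hat M-M)v\|\lesssim\sqrt{v^\top\Sigma v/n}+1/n .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and let $X$ be either $v^\top Z_\tau$ or a coordinate of $\Gamma v$. Then $|X|\le(1+\alpha\tau)^2$. Let $\mathcal E=\{\alpha\tau\le L\}$. On $\mathcal E$, the Cauchy--Schwarz inequality gives
\[
\|\Gamma v\|^2\le\Big(\alpha\sum_{t<\tau}|v^\top Z_t|\Big)^2\le L\alpha\sum_{t\le\tau}(v^\top Z_t)^2 .
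\]
Since $\tau$ is independent of the trajectory and $\alpha\bbP(\tau\ge t)=\bbP(\tau=t)$, the right-hand side has mean $L\,v^\top\Sigma v$. So in both cases $X\mathbf 1_{\mathcal E}$ is bounded by $(1+L)^2$ and has second moment at most $L\,v^\top\Sigma v$.

The geometric tail of $\tau$ gives $\bbP(\mathcal E^c)\le3e^{-L}$ and $|\E X\mathbf 1_{\mathcal E^c}|=O(L^2e^{-L})\le1/n$. By Bernstein's inequality, outside an event of probability $(3n+2)e^{-L}$, all tours satisfy $\mathcal E$ and the sample mean of $X$ has error $\lesssim\sqrt{v^\top\Sigma v/n}+1/n$.

Apply this to an orthonormal eigenbasis $v_1,\dots,v_J$ of $\Sigma$. For large $c_0$, the total failure probability is at most $e^{-L/2}$. A general $v=\sum_kx_kv_k$ is handled by linearity, since $\sum_k|x_k|\sqrt{v_k^\top\Sigma v_k}\le\sqrt{J\,v^\top\Sigma v}$ and $\sum_k|x_k|\le\sqrt J$.
\end{proof}

We now turn to the empirical targets.

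\begin{lemma}[Targets]\label{lem:target}
Fix a policy, and let $u$ be the average of $f$ over all work steps of $n$ plain tours, where $1/\eta\le n\le2/\eta^2$. With probability at least $1-2e^{-L/2}$, the following hold.
\begin{enumerate}
\item[(i)] For all $v$ with $\|v\|\le1$, $|v^\top(y-u)|\lesssim\sqrt{v^\top\Sigma_uv/n}+1/n$.
\item[(ii)] If $w$ is in the simplex and $w^\top y\ge\rho(w)-2\eta$, then $w^\top u\ge\rho(w)-\eta'$. Here $\eta'=(JL)^{c_1}\eta$ for an absolute constant $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:conc} with the target $y$. Then $\xi=0$, and $\hat\xi$ equals $u-y$ times the sample mean of $\alpha\tau$. The variable $\alpha\tau$ is nonnegative, with mean $1$ and second moment at most $2$. Its sample mean is therefore at least $1/2$, except with probability $e^{-n/16}\le e^{-L}$. Hence
\begin{equation}\label{eq:target}
|v^\top(y-u)|\lesssim\sqrt{v^\top\Sigma_yv/n}+1/n .
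\end{equation}

(i) Changing the target from $u$ to $y$ subtracts $\alpha\tau(y-u)$ from $Z_\tau$. Also $(v^\top(y-u))^2\le v^\top\Sigma_uv$ by Jensen's inequality. So
\[
v^\top\Sigma_yv\le2v^\top\Sigma_uv+4(v^\top(y-u))^2\le6v^\top\Sigma_uv,
\]
and (i) follows from \eqref{eq:target}.

(ii) Consider a tour with target $y$ and tilt $w$. By Fact~\ref{fact:diam} and optional stopping,
\[
\E\sum_{t\le\tau_w}\big(w^\top f(s_t,a_t)-\rho(w)\big)\le D .
\]
By \eqref{eq:length}, $\alpha\E\tau_w\le2$. Therefore $w^\top\E Z_{\tau_w}\le\alpha D+4\eta=5\eta$. Now \eqref{eq:resp} gives $w^\top M_yw\le6\eta$, and \eqref{eq:var} gives $w^\top\Sigma_yw\lesssim\eta$. By \eqref{eq:target}, $|w^\top(y-u)|\lesssim\eta$.
\end{proof}

\begin{lemma}[Mixing weights]\label{lem:weights}
Suppose that $w_i^\top u_i\ge\rho(w_i)-\eta'$ in every iteration of Algorithm~\ref{alg:main}. Then every coordinate of $\sum_ip_iu_i-\psi(\lambda^*)$ is at least $-\eta'-\eta$.
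\end{lemma}

\begin{proof}
Since $w_i\ge0$, we have $\rho(w_i)\ge w_i^\top\psi(\lambda^*)$. So $\lambda^*$ satisfies the conditions in Line 6, and $\lambda_1\ge\dots\ge\lambda_I\ge\lambda^*$. Put $g_i=u_i-\psi(\lambda_i)$. Then $\|g_i\|\le1$ and $w_i^\top g_i\ge-\eta'$.

We claim that for every $w$ in the simplex, some $i$ has $(w_i-w)^\top g_i\le\eta$. The ellipsoid method runs in the affine hull of the simplex, and reduces to bisection if $J=2$. When its center is outside the simplex, it cuts along a violated facet without making a query. If some $g_i$ is constant as a function on the simplex, the claim is immediate and we end the loop.

Otherwise, after $O(J^2\log(J/\eta))$ cuts, the ellipsoid has smaller volume than the copy of the simplex shrunk about $w$ by the factor $\eta/2$. Some point $w'$ of this copy has then been removed, and only a cut from Line 7 can remove it. So $(w_i-w')^\top g_i<0$ for some $i$. Since $\|w-w'\|\le\eta$, the claim follows.

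For this $i$,
\[
w^\top(u_i-\psi(\lambda_I))\ge w^\top g_i\ge-\eta'-\eta .
\]
By the minimax theorem, some convex combination of the vectors $u_i-\psi(\lambda_I)$ has all coordinates at least $-\eta'-\eta$. By Carath\'eodory's theorem, $J+1$ of them suffice. Finally, $\psi(\lambda_I)\ge\psi(\lambda^*)$.
\end{proof}

The last lemma limits how strongly a controller can react to a change of model.

\begin{lemma}[Limited sensitivity]\label{lem:tree}
Let $P$ and $P'$ agree except on transitions out of $k$ states, where $\chi^{-1}P\le P'\le\chi P$ entrywise. Then for every $m$-state controller $\Pi$ and every initial state $s$,
\[
\chi^{-2km}\,d^P_{\Pi,s}\le d^{P'}_{\Pi,s}\le\chi^{2km}\,d^P_{\Pi,s}.
\]
\end{lemma}

\begin{proof}
The chain $(s_t,z_t)$ moves from $(s,z)$ to $(s',z')$ with probability $\sum_a\Pi(a,z'|s,z)P(s'|s,a)$. The matrices for $P$ and $P'$ have the same support. They differ in at most $km$ rows, and there by a factor of at most $\chi$. A forest uses at most one entry from each row, so its weight changes by a factor of at most $\chi^{km}$. By Fact~\ref{fact:tree}, the limiting frequency of each pair $(s,z)$ changes by a factor of at most $\chi^{2km}$. The occupancy measure is a fixed nonnegative linear function of these frequencies.
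\end{proof}

\subsection{Proofs of the Results in the Main Text}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Work on the event of Lemma~\ref{lem:target} for the first $n_0$ tours and the event of Lemma~\ref{lem:conc} for the next $n_1$ tours. The second lemma is applied conditionally on $u$. Note that $1/n_0\le\eta$ and $1/n_1\le b\eta^2\le\eta$.

\emph{Step 1: variances.}
Let $v$ be $U_j$ or $V_j$. In both cases $v^\top\hat Mv=\sigma_jU_j^\top V_j\le\sigma_j$. By \eqref{eq:var} and Lemma~\ref{lem:conc},
\[
v^\top\Sigma v\lesssim\sigma_j+\sqrt{\eta\,v^\top\Sigma v}+\eta ,
\]
and so $v^\top\Sigma v\lesssim\sigma_j+\eta$. Write $\xi_j=U_j^\top\xi$ and $\hat\xi_j=U_j^\top\hat\xi$. Lemmas~\ref{lem:target}(i) and~\ref{lem:conc} now give
\begin{align}
|\xi_j|+|V_j^\top\xi|+\|(\hat M-M)V_j\|&\lesssim\sqrt{\eta\sigma_j}+\eta,\label{eq:a}\\
|\hat\xi_j-\xi_j|&\lesssim\eta\sqrt{b\sigma_j}+\eta .\label{eq:b}
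\end{align}

\emph{Step 2: cancellation.}
Let $\beta_j=\E[\varsigma\,|\,j]$. We show that
\begin{equation}\label{eq:cancel}
|\xi_j+\sigma_j\beta_j/J|\lesssim\eta .
\end{equation}

Suppose that $j$ is weak. Then $b\sigma_j<J$, so $|\hat\xi_j-\xi_j|\lesssim\eta$ by \eqref{eq:b}. By \eqref{eq:a}, $|\hat\xi_j|\le Q(\sqrt{\eta\sigma_j}+\eta)$ for some $Q\lesssim1$. Since $Q\sqrt{\eta\sigma_j}\le\sigma_j/J+JQ^2\eta/4$, the choice of $\beta_j$ gives
\[
|\hat\xi_j+\sigma_j\beta_j/J|=(|\hat\xi_j|-\sigma_j/J)_+\lesssim\eta .
\]
This proves \eqref{eq:cancel}.

Suppose that $j$ is strong. Then $J/(b\sigma_j)\le1$, so the probability used by the counter lies in $[0,1]$. All tours start at $o$, so the steps of the counter are independent. Because $\E F_\tau=\xi$, their mean is $-x$, where $x=J\xi_j/(b\sigma_j)$. By the gambler's ruin formula,
\[
\beta_j=\frac{(1-x)^b-(1+x)^b}{(1-x)^b+(1+x)^b}=-\tanh(b\operatorname{artanh}x).
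\]
We have $|\beta_j+bx|=O((bx)^2)$. For $|bx|\le1/2$ this is Taylor's theorem, and for $|bx|>1/2$ it follows from $|\beta_j|\le1$. Using \eqref{eq:a} and $\sigma_j\ge1/b\ge\eta$, we get
\[
|\xi_j+\sigma_j\beta_j/J|=\frac{\sigma_j}J|bx+\beta_j|=O\Big(\frac{J\xi_j^2}{\sigma_j}\Big)\lesssim\eta+\frac{\eta^2}{\sigma_j}\lesssim\eta .
\]

\emph{Step 3: side effects of the tilts.}
By \eqref{eq:a} and \eqref{eq:cancel}, $\sigma_j|\beta_j|\lesssim\sqrt{\eta\sigma_j}+\eta$. If $\sigma_j\ge\eta$, this gives $|\beta_j|\sqrt{\eta\sigma_j}\lesssim\eta$. If $\sigma_j<\eta$, the same bound follows from $|\beta_j|\le1$. Hence, by \eqref{eq:a},
\begin{equation}\label{eq:side}
|\beta_j|\,\big(|V_j^\top\xi|+\|(\hat M-M)V_j\|\big)\lesssim\eta .
\end{equation}

\emph{Step 4: conclusion.}
The mean tilt is $\bar v=\frac1J\sum_j\beta_jV_j$. By \eqref{eq:resp}, $\E Z_{\tau_v}$ is within $\eta$ of
\[
\xi+M\bar v=\sum_j\Big(\xi_j+\frac{\sigma_j\beta_j}J\Big)U_j+\frac1J\sum_j\beta_j(M-\hat M)V_j .
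\]
This vector has norm $\lesssim\eta$ by \eqref{eq:cancel} and \eqref{eq:side}. By \eqref{eq:length} and \eqref{eq:side}, $|\alpha\E\tau_v-1|\le\eta+|\bar v^\top\xi|\lesssim\eta$. The lemma follows from
\[
\alpha\,\E\sum_{t\le\tau_v}f(s_t,a_t)=\E Z_{\tau_v}+(\alpha\E\tau_v)\,u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm invokes Lemmas~\ref{lem:track}, \ref{lem:subroutines} and~\ref{lem:target} a total of $O(J^2L)$ times, and each policy is evaluated on fresh samples. For the analysis, we may imagine that Lines 11 and 12 are run for every $i\le I$. For large $c_0$, all the conclusions hold with probability at least $1-\delta$, and then the algorithm does not abort. We work on this event, and first assume $m\ge16J^2L$.

\emph{Memory.}
The controller stores $i$, $j$, a value in $\{-b,\dots,b\}$, and the status of the current tour. The values $\pm b$ record the sign during the tilted tours, for weak and strong $j$ alike. A plain tour has two statuses, working and returning. A tilted tour has $L+2$: returning, working with $1,\dots,L$ bells left until the tilted coin, and working after that coin.

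Every coin depends only on the memory and the current state-action pair. The counter is updated, and a new round is drawn when needed, at the last step of a work phase. A returning controller that observes $o$ begins its next tour in the same step. So this is a controller in the sense of our definition, and its number of states is at most
\[
(J+1)J\big(2(2b-1)+2(L+2)\big)\le8J^2(b+L)\le m .
\]
Any returning state can serve as $z_1$.

\emph{Error.}
Rounds begin at $o$, so apart from the first they are independent and identically distributed. A counter with mean step $-x$ stops after $b\tanh(b\operatorname{artanh}x)/x\le b^2$ tours in expectation, and after $b^2$ tours if $x=0$.

Let $R=b^2/\eta$ be the mean number of tilted tours in a round. The expected time that a round spends in plain tours and in returns is at most
\[
b^2/\alpha+16D(b^2+R)=O(\eta R/\alpha).
\]
By Lemma~\ref{lem:track}, it follows that
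\[
\Big\|\frac\alpha R\,\E\sum_{t\in\text{round}}f(s_t,a_t)-\sum_ip_iu_i\Big\|\lesssim\eta,\qquad\Big|\frac\alpha R\,\E[\text{length of a round}]-1\Big|\lesssim\eta .
\]
By the renewal-reward theorem, from every initial state the time average of $f$ converges almost surely to the ratio of these two expectations. This limit is within $\lesssim\eta$ of $\sum_ip_iu_i$. The hypothesis of Lemma~\ref{lem:weights} holds by Lemmas~\ref{lem:subroutines}(ii) and~\ref{lem:target}(ii). Hence the error of the controller is $\lesssim\eta$, which is at most $\eps$ by the choice of $\eta$.

\emph{Samples and time.}
The calls to Lemma~\ref{lem:subroutines} use $\lesssim SAD/\eta^2$ samples. The work phases use at most
\[
\big(In_0+(J+1)n_1\big)\frac L\alpha\lesssim\frac D{\eta^2}+\frac D{b\eta^3}\lesssim\frac D{\eta^2}+\frac D{m\eta^3}
\]
samples. The remaining computation consists of ellipsoid updates, one linear program and at most $J+1$ singular value decompositions.

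\emph{Small memory.}
If $K+3\le m<16J^2L$, take $n_0=\lceil\eta^{-2}\rceil$ and omit Lines 10--13. Since $v^\top\Sigma_uv\le2$ for $\|v\|\le1$, Lemma~\ref{lem:target}(i) shows that each $u_i$ is within $\lesssim\eta$ of the true mean of a plain tour of $\pi_i$. The controller repeatedly draws $i\sim p$ and runs one plain tour of $\pi_i$. It needs $J+1$ working states and one returning state, which makes $K+3$. The same renewal argument bounds its error. The tours use $\lesssim D/\eta^3\lesssim D/(m\eta^3)$ samples, because $m\lesssim1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trajectory}]
All calls to Lemma~\ref{lem:subroutines} together need a fixed number $n=\tilde O(D/\eps^2)$ of samples per pair. We collect them in advance. For each pair in turn, run UCRL2 with the indicator of that pair as the reward. The optimal gain is at least $1/(2D)$. By Fact~\ref{fact:diam}, $4Dn+\tilde O(D^4S^2A)$ steps produce $n$ visits with high probability.

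The successors of each pair can be regarded as read from an independent i.i.d.\ sequence, so the first $n$ of them serve as simulator samples. The tours are then run on the trajectory itself. By Lemma~\ref{lem:subroutines}(i), with high probability each return takes $O(DL)$ steps, which does not change the order of their cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower1}]
We have $m\theta\le1/200$ and $\gamma\le1/2$. All transition probabilities are positive, so the models are ergodic. When we move towards a target state, the expected distance to it drops by at least $\gamma-\ell\ge\gamma/2$ per step. So the diameter is at most $4/\gamma=D$.

For an occupancy measure $d$, let $x$ and $y$ be the masses of states $1$ and $2$. The cost is $y$ and the reward is $(1+y-x)/2$. The balance equations \eqref{eq:balance} for these two states read
\begin{align}
\ell y&=\ell\nu(2)+\gamma d(1,\rightarrow)-\gamma d(2,\leftarrow),\label{eq:bal2}\\
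(\ell+\gamma)x&=\ell\theta+\gamma d(0,\rightarrow)+\gamma d(2,\leftarrow).\label{eq:bal1}
\end{align}
Always playing $\leftarrow$ gives $y\le\ell/(2\gamma)\le1/400$, which proves the claim about slack.

Next consider the policy that plays $\leftarrow$ in state $0$ and $\rightarrow$ in state $2$. It has $x=\ell\theta/(\ell+\gamma)\le m\theta^2$. Under $P_+$, playing $\leftarrow$ in state $1$ gives $y=1/2$. Under $P_-$, playing $\rightarrow$ in state $1$ gives $y=1/2-x$. Both are feasible, so in both models
\[
\lambda^*\ge\lambda_0:=3/4-m\theta^2 .
\]

\emph{No controller is good for both models.}
Suppose that one controller, started in state $0$, has cost at most $1/2+\eps$ and reward at least $\lambda_0-\eps$ in both. Let $d_\pm$ be its occupancy measures, and put $\Delta=3\eps+2m\theta^2$. The two conditions say that $y_\pm\le1/2+\eps$ and $y_\pm-x_\pm\ge1/2+\eps-\Delta$. Hence
\[
x_\pm\le\Delta,\qquad y_+-y_-\le\Delta .
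\]
In particular $d_\pm(1,\rightarrow)\le\Delta$, and \eqref{eq:bal1} gives $d_\pm(2,\leftarrow)\le2\Delta$.

Apply Lemma~\ref{lem:tree} with $k=3$ and $\chi=1/(1-2\theta)$. Since $m\theta\le1/200$, we have $\chi^{6m}\le1+13m\theta$. So $|d_+-d_-|\le13m\theta\,d_-$ entrywise. Subtracting the two instances of \eqref{eq:bal2} gives
\[
y_+-y_-\ge\theta-\frac\gamma\ell\cdot13m\theta\cdot3\Delta=\theta-39\Delta .
\]
Thus $\theta\le40\Delta=120\eps+80m\theta^2\le0.48\theta+0.4\theta$, a contradiction. The balance equations and the inequalities of Lemma~\ref{lem:tree} are preserved by averaging, so the argument also covers distributions over controllers.

\emph{Testing.}
The sets of acceptable outputs for the two models are therefore disjoint. If a learner succeeds with probability $3/4$ in each, its two output distributions are at total variation distance at least $1/2$. By convexity, each query has Kullback--Leibler divergence at most
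\[
\ell\,\mathrm{KL}(\nu_+\|\nu_-)=\ell\theta\log\chi\le3\ell\theta^2 .
\]
The chain rule and Pinsker's inequality give $3N\ell\theta^2\ge1/2$. That is, $N\ge D/(24m\theta^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
We modify the hard instance of \citet{jaksch} so that the agent cannot cheaply choose where to act. There are $n=S-1$ \emph{contexts} $i\in\mathbb Z_n$ with reward $0$, and a goal state with reward $1$. Put $q=4/D\le1/4$ and $\theta=1000\eps\le1$.

Two \emph{navigation} actions move from context $i$ to $2i$ and to $2i+1$ modulo $n$. The other $A'=A-2$ actions are \emph{arms}. Each context has a best arm $a_i^*$, drawn independently and uniformly. The best arm leads to the goal with probability $q(1+\theta)$, and every other arm does so with probability $q$. Otherwise an arm leads to a uniform context. Under any action, the goal is left with probability $q$, for a uniform context. The diameter is at most $1/q+\lceil\log_2n\rceil\le D$.

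\emph{Step 1: good controllers.}
For an occupancy measure, let $g$, $d_*$, $d_\times$ and $d_{\rm nav}$ be the masses of the goal, the best arms, the other arms and the navigation actions. They sum to $1$, and balance at the goal gives $g=(1+\theta)d_*+d_\times$. Eliminating $d_*$,
\[
(2+\theta)g=(1+\theta)(1-d_{\rm nav})-\theta d_\times .
\]
So $\lambda^*=(1+\theta)/(2+\theta)\le2/3$, and error at most $\eps$ implies
\begin{equation}\label{eq:mistakes}
d_\times+d_{\rm nav}\le3\eps/\theta=0.003 .
\end{equation}

Fix such a controller and an initial state. Unless a navigation action was used, a transition into a context is uniform and independent of the new memory value. So the limiting frequency of the pair $(i,z)$ is at least $\omega(z)/n$, for some $\omega\ge0$ with $\sum_z\omega(z)=1-g-d_{\rm nav}\ge0.33$. Together with \eqref{eq:mistakes}, this has two consequences.
\begin{enumerate}
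\item[(a)] Some memory value $z$ has $\frac1n\sum_i\Pi(a_i^*|i,z)\ge0.99$, where $\Pi(a|i,z)$ is the probability of playing $a$.
\item[(b)] In at least $0.97n$ contexts, the best arm carries at least $2/3$ of the mass of the context. Indeed, every other context contributes at least $0.11/n$ to \eqref{eq:mistakes}.
\end{enumerate}

\emph{Step 2: best arms are hard to guess.}
This step follows \citet{auer}. Let $n_*=10^{-4}A'/(q\theta^2)$, and suppose that $N\le0.01\,n\,n_*$. This threshold is of order $SAD/\eps^2$. Let $\hat a_i$ be any guess of $a_i^*$ based on the data, the learner's randomness and the best arms of the other contexts. We claim that
\begin{equation}\label{eq:guess}
\frac1n\sum_i\bbP(\hat a_i=a_i^*)\le0.52 .
\end{equation}

Fix $i$ and the other best arms. Halt the learner without a guess if it attempts more than $n_*$ queries in context $i$. Let $\bbP_a$ be the law of this experiment when $a_i^*=a$, and let $\bbP_0$ be its law when context $i$ has no best arm. If $N_a$ counts the queries to $(i,a)$, then $\mathrm{KL}(\bbP_0\|\bbP_a)\le2q\theta^2\,\E_0N_a$. By Pinsker's and Jensen's inequalities,
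\[
\frac1{A'}\sum_a\bbP_a(\hat a_i=a)\le\frac1{A'}+\sqrt{\frac{q\theta^2n_*}{A'}}\le0.51 .
\]
In the original experiment, at most $0.01n$ contexts receive more than $n_*$ queries. This proves \eqref{eq:guess}.

\emph{Step 3: the case $m\le1/(50000\eps)$.}
Let $\hat a_i$ be the arm that the output controller uses most often in context $i$, in the model where context $i$ has no best arm. This is a guess of the kind allowed in Step 2. That model differs from the true one at a single state, by a factor of at most $1+\theta$. By Lemma~\ref{lem:tree}, the occupancy measures differ by a factor of at most $(1+\theta)^{2m}<\sqrt2$. So $\hat a_i=a_i^*$ in every context covered by (b). By \eqref{eq:guess}, the learner succeeds with probability at most $0.52/0.97<3/4$.

\emph{Step 4: the case $m\le2^{S/20}/50000$.}
Condition on the data and the learner's randomness. The likelihood factorizes over contexts, so the best arms remain independent. Let $\phi$ be the average over $i$ of the largest posterior probability of a value of $a_i^*$. Applying \eqref{eq:guess} to the posterior modes gives $\E\phi\le0.52$. So $\phi\le0.8$ with probability at least $0.35$.

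On this event, for each $z$ the average in (a) has conditional mean at most $0.8$. By Hoeffding's inequality and a union bound over $z$, (a) has conditional probability at most
\[
m\,e^{-2(0.19)^2n}\le m\,e^{-S/21}\le1/4,
\]
where we used $n\ge2S/3$. So the learner fails with probability at least $0.35\cdot3/4>1/4$.

In both cases the success probability, averaged over the best arms, is below $3/4$. It is therefore below $3/4$ for some instance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper}. If $m\eps\le1/50000$, Theorems~\ref{thm:lower1} and~\ref{thm:lower2} give the two terms of the lower bound. Otherwise $D/(m\eps^3)=O(D/\eps^2)$, and Theorem~\ref{thm:lower2} suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the upper bound, lower each budget by $\kappa\eps/2$. Mixing an optimal occupancy measure with the slack one, with weight $\eps/2$ on the latter, shows that the optimum drops by at most $\eps/2$. Apply Theorem~\ref{thm:upper} with accuracy $\kappa\eps/2$.

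For the lower bound, take either hard family with accuracy $2\kappa\eps$ and at most $A/2$ actions. Let $r$, $c$ and $C$ be its reward, cost and budget. Let $\lambda_0=3/4-m\theta^2$ for the first family. Let $\lambda_0=(1+\theta)/(2+\theta)$ and $c=C=0$ for the second.

Attach to each action a bit $h\in\{0,1\}$ that does not affect the transitions. The new reward is $h$. The new costs are $c/2+\kappa h$ and $(1-r)/2+\kappa h$, with budgets $C/2+\kappa$ and $(1-\lambda_0)/2+\kappa$. An optimal occupancy measure of the original problem is feasible with $h=1$, and has slack $\kappa$ with $h=0$. So the new optimum is $1$.

Now take a controller that meets both new budgets and has new reward at least $1-\eps$. Dropping the bit gives an $m$-state controller with original cost at most $C+2\kappa\eps$ and original reward at least $\lambda_0-2\kappa\eps$. These are the only properties of a successful output used in the proofs of Theorems~\ref{thm:lower1} and~\ref{thm:lower2}, so both lower bounds apply with accuracy $2\kappa\eps$.
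\end{proof}

\end{document}
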